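# Optimal Retraining Schedules via Rectangles: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A model whose learning curve decays as $t^{-\alpha}$, with $\alpha<1$, needs only $O(\log\log T)$ retrainings in $T$ rounds to stay within a constant factor of retraining in every round. This follows from the main theorem of Sima, Wu, Grama, and Szpankowski, which bounds the risk from above and below for every update budget. We give a shorter proof of the whole theorem, for the same integer schedule. The risk is the area under a staircase, and we compare it with rectangles anchored at the origin: it is at least the largest of their areas and essentially at most their sum. One elementary lemma then yields the power-law bound, the logarithmic bound, and the lower bounds for fixed and adaptive schedules. It requires no analysis of the order of the checkpoints and no case distinctions for rounding. It also saves a factor of two in the leading term of the upper bound and in the lower bound.

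## 1 Introduction

A deployed predictor benefits from new data only when it is retrained, and each retraining has a price. With $T$ rounds of predictions to make and $S$ retrainings to spend, one is led to ask: *where should the updates be placed, and how much risk does the budget force?*

Sima et al. (2026, Theorem 3.3) answer this for i.i.d. data. If a predictor trained on $t$ samples has expected loss of order $t^{-\alpha}$, with $0<\alpha<1$, then the best fixed schedule has cumulative risk of order $T^\beta$, where $\beta=(1-\alpha)/(1-\alpha^{S+1})$. The constants are independent of both $S$ and $T$. This uniformity is what makes $O(\log\log T)$ updates competitive within a constant factor.

Their proof divides the horizon into *epochs*, the intervals between consecutive updates. Most of its work goes into identifying these epochs. The schedule is obtained by rounding a sequence of real checkpoints, which for large budgets falls below one before it rises. After rounding, checkpoints may coincide or reach the horizon.

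**Our Contributions.** We avoid identifying the epochs. To consecutive checkpoints $x_{i-1},x_i$ we attach the rectangle $[0,x_i]\times[0,x_{i-1}^{-\alpha}]$, which starts at time zero. After the first round, these overlapping rectangles cover the losses of the rounded schedule, whatever the order of the checkpoints. For an increasing integer schedule, each rectangle also fits under the loss curve. Since a weighted product of the areas always equals $T$, both bounds follow.

The result, Theorem 3.1, contains every assertion of the original theorem, with better constants. Its full proof is in Appendix A. Proposition 3.3, which that proof does not use, shows that the new leading constant in the upper bound is optimal.

**Related Work.** The theorem and the weighted schedule are due to Sima et al. (2026), and their Appendix C is the only earlier proof we know. We keep their algebra: the telescoping product, the geometric-series bound on the normalizing constant, and the evaluation of the $\log\log T$ budget. All three are proved again below. What we replace is the argument connecting checkpoints to risk.

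Similar grids are older in the literature on batched learning. Cesa-Bianchi et al. (2013) use $O(\log\log T)$ switches against stochastic losses, and Perchet et al. (2016) and Gao et al. (2019) study geometric and minimax grids for batched bandits. The fixed-grid lower bounds of Perchet et al. (2016, Theorem 4) and Gao et al. (2019, Section 3.1) reduce to a maximum of ratios of the form $t_j/\sqrt{t_{j-1}}$. Our lower bound uses the same quantity with a general exponent, and reaches it by the inscribed rectangle familiar from Markov's inequality. Ma et al. (2026) remove a factor of the number of batches from a kernelized-bandit bound by making the last batch dominate, which is also the role of the weights here.

## 2 Problem Formulation

Fix integers $T\ge1$ and $S\ge0$. Samples $(X_t,Y_t)$ are drawn i.i.d. from an unknown $\mu\in\mathcal P$, and the loss takes values in $[0,B]$. A fixed oracle turns a sample into a predictor. The *learning curve* $\bar L_\mu(t)$ is the expected loss, on a fresh sample, of the predictor trained on the first $t$ samples. The value $\bar L_\mu(0)$ refers to the initial predictor. Logarithms are natural.

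**Schedules and risk.** A *schedule* is a set $U\subseteq\{1,\dots,T-1\}$ of at most $S$ update times. For $0\le m<T$, round $m+1$ uses the predictor trained on the first
$$\sigma(m)=\max\{u\in U\cup\{0\}:u\le m\}$$
samples, and incurs a loss $\ell_{m+1}$. The risk is $\mathrm{Risk}(U,\mu)=\mathbb E\sum_{t=1}^T\ell_t$. For a fixed schedule, independence of the samples gives
$$\mathrm{Risk}(U,\mu)=\sum_{m=0}^{T-1}\bar L_\mu(\sigma(m)).\tag{1}$$

An *adaptive* rule chooses its updates from the history, so that $U$ is random. The minimax risk $\mathrm{Risk}_{S,T}(\mathcal P)$ is the infimum of $\sup_{\mu\in\mathcal P}\mathrm{Risk}(U,\mu)$ over rules that decide from the observed losses. Fixed schedules are among these rules.

**The staircase.** For $0<\alpha\le1$, define
$$f_U(m)=\max\{1,\sigma(m)\}^{-\alpha},\qquad A(U)=\sum_{m=0}^{T-1}f_U(m).$$
An adaptive rule satisfies the *conditional lower envelope* with constant $c>0$ if its initial predictor has conditional risk at least $c$, and a predictor it selects at time $\tau$ has conditional risk at least $c\tau^{-\alpha}$. That is,
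$$\mathbb E[\ell_{m+1}\mid\mathcal F_m]\ge c\,f_U(m)\quad\text{almost surely, for }0\le m<T,\tag{2}$$
where $\mathcal F_m$ is the information available before round $m+1$.

**Chains.** Put $n=S+1$. A *chain* is a sequence $x=(x_0,\dots,x_n)$ of positive reals with $x_0=1$. It need not be monotone. Its rounded schedule is
$$U(x)=\{\lceil x_1\rceil,\dots,\lceil x_S\rceil\}\cap\{1,\dots,T-1\},$$
which has at most $S$ elements.

## 3 Main Results

For $0<\alpha\le1$, let
$$w_i=\alpha^{n-i},\qquad W=\sum_{i=1}^n w_i,\qquad \beta=\frac1W,\qquad \lambda=\Big(\prod_{i=1}^n w_i^{w_i}\Big)^{-1/W}.$$
The weighted chain of Sima et al. (2026) is
$$r_0=1,\qquad r_i=\lambda w_iT^\beta r_{i-1}^\alpha\quad(1\le i\le n).\tag{3}$$
They update at the distinct values of $\lceil\max\{1,r_i\}\rceil$, $1\le i\le S$, that lie below $T$. Because $r_i>0$, this is exactly $U(r)$.

**Theorem 3.1.** *In (i) and (ii), assume that $\bar L_\mu(t)\le Ct^{-\alpha}$ for all $\mu\in\mathcal P$ and $1\le t<T$, and write $M=\max\{B,C\}$.*

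*(i) **Power-law regime.** Let $0<\alpha<1$. Then $r_n=T$, and*
$$\mathrm{Risk}_{S,T}(\mathcal P)\le\sup_{\mu\in\mathcal P}\mathrm{Risk}(U(r),\mu)\le B+M\lambda WT^\beta,\tag{4}$$
*where*
$$\lambda W\le\frac{\alpha^{-\alpha/(1-\alpha)}}{1-\alpha}\le\frac e{1-\alpha}.\tag{5}$$
*For $T\ge e^2$, the budget $S=\max\{0,\lceil\log\log T/\log(1/\alpha)\rceil-1\}$ gives risk at most $B+e^2MT^{1-\alpha}/(1-\alpha)$.*

*(ii) **Logarithmic regime.** Let $\alpha=1$. Then $r_i=T^{i/(S+1)}$, and $U(r)$ has risk at most $B+M(S+1)T^{1/(S+1)}$. For $S=\lceil\log T\rceil$, this is at most $B+eM(\log T+2)$. For empirical risk minimization (ERM) over a class of VC dimension $d\ge1$, with realizable data and 0–1 loss, these bounds hold with $M=O(d\log(eT))$.*

*(iii) **Lower bounds.** Let $0<\alpha\le1$. If some $\mu_*$ satisfies $\bar L_{\mu_*}(0)\ge c$ and $\bar L_{\mu_*}(t)\ge ct^{-\alpha}$ for $1\le t<T$, then every fixed schedule has*
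$$\mathrm{Risk}(U,\mu_*)\ge cT^\beta.$$
*The same bound holds for every adaptive rule that satisfies (2) under $\mu_*$. For $\alpha<1$ it matches (4) up to a factor independent of $S$ and $T$. For $\alpha=1$ it reads $cT^{1/(S+1)}$.*

*Sketch of Proof.* The $i$-th rectangle of a chain has area $a_i=x_ix_{i-1}^{-\alpha}$, and $\prod_i a_i^{w_i}$ telescopes to $x_n$. When $x_n=T$, the rectangles cover the staircase after the first round, so $A(U(x))\le1+\sum_i a_i$. For the chain (3), the sum is $\lambda WT^\beta$. Conversely, the rectangles of any schedule, listed in increasing order, lie under its staircase, so $T\le A(U)^W$. Appendix A gives the details. $\square$

*Remark 3.2.* The original theorem has $2M$ in place of $M$ in (4), and $c/2$ in place of $c$ in (iii). The following steps of its proof are no longer needed:

- the recurrence for $\log r_i-\log r_{i-1}$, used to determine the shape of the chain;
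- the split between $r_1\ge1$ and $r_1<1$, with a special epoch where the chain crosses one;
- the treatment of repeated checkpoints and of a last checkpoint that rounds to $T$;
- the separate upper-bound argument for $\alpha=1$;
- the preliminary lower bound $cT^{1-\alpha}$, used to turn bounds on epoch lengths into a recurrence for update times.

Although the rectangles overlap, the cover loses nothing in the leading term when the budget is fixed. The next statement is proved in Appendix B.

**Proposition 3.3.** *For $0<\alpha\le1$,*
$$\lambda WT^\beta-ST^{1-\alpha}\le\min_U A(U)\le\lambda WT^\beta+1.$$
*In particular, for fixed $S$ and $\alpha$, we have $\min_UA(U)\sim\lambda WT^\beta$ as $T\to\infty$.*

*Remark 3.4.* Suppose that all labels are $0$, the loss is 0–1, and the initial predictor is the constant $1$. Let the oracle, given $t$ samples, return the constant $1$ with probability $t^{-\alpha}$ and the constant $0$ otherwise. Then $B=C=1$, and every fixed schedule has risk exactly $A(U)$. Hence no choice of fixed schedules can improve the coefficient $\lambda W$ in (4).

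## 4 Conclusion and Discussion

Under a power-law learning curve, the trade-off between updates and risk is governed by $S+1$ areas with a prescribed weighted product. Their sum gives the upper bound and their maximum gives the lower bound. Because a cover may overlap, rounding and ordering need no separate treatment. This note concerns only the main theorem of Sima et al. (2026). Their results on unknown exponents and distribution shift rest on further arguments that we have not revisited.

## References

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

Nicolò Cesa-Bianchi, Ofer Dekel, and Ohad Shamir. Online learning with switching costs and other adaptive adversaries. In *Advances in Neural Information Processing Systems*, volume 26, 2013.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

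Zijun Gao, Yanjun Han, Zhimei Ren, and Zhengqing Zhou. Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems*, volume 32, 2019. arXiv:1904.01763.

Chenkai Ma, Keqin Chen, and Jonathan Scarlett. Batched kernelized bandits: Refinements and extensions. *arXiv preprint arXiv:2603.12627*, 2026.

Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *The Annals of Statistics*, 44(2):660–681, 2016.

Jin Sima, Changlong Wu, Ananth Grama, and Wojciech Szpankowski. Optimizing retraining schedules via learning curves. Manuscript, 2026.

## A Proof of Theorem 3.1

For a chain $x$, write $a_i=x_ix_{i-1}^{-\alpha}$ for $1\le i\le n$. Since $\alpha w_i=w_{i-1}$ and $x_0=1$,
$$\prod_{i=1}^n a_i^{w_i}=\prod_{i=1}^n\frac{x_i^{w_i}}{x_{i-1}^{w_{i-1}}}=x_n.\tag{6}$$

**Lemma A.1 (Rectangles).** *Let $x$ be a chain with $x_n=T$, and let $U=U(x)$. Then $A(U)\le1+\sum_{i=1}^n a_i$. If $x$ is also non-decreasing and integer-valued, then $A(U)\ge\max_i a_i$.*

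*Proof.* Fix an integer $1\le m<T$. Since $x_0\le m<x_n$, some $i$ has $x_{i-1}\le m<x_i$. The integer $\lceil x_{i-1}\rceil$ is then at most $m$ and belongs to $U\cup\{1\}$, so $f_U(m)\le x_{i-1}^{-\alpha}$. Therefore
$$f_U(m)\le\sum_{i=1}^n\mathbf 1\{m<x_i\}\,x_{i-1}^{-\alpha}.$$
Sum over $1\le m<T$. Fewer than $x_i$ positive integers lie below $x_i$, so the total is at most $\sum_i a_i$. Adding $f_U(0)=1$ proves the first claim.

For the second claim, fix $i$. All updates before time $x_i$ occur by time $x_{i-1}$, and $x_{i-1}\ge1$. Hence $f_U(m)\ge x_{i-1}^{-\alpha}$ for each of the $x_i$ integers $0\le m<x_i$, which gives $A(U)\ge a_i$. $\square$

**Upper bounds.** Let $0<\alpha\le1$. The chain (3) has $a_i=\lambda w_iT^\beta$, so (6) gives
$$r_n=\lambda^WT^{\beta W}\prod_i w_i^{w_i}=T.$$
In (1), the term $m=0$ is at most $B$, and every other term is at most $Mf_U(m)$. By Lemma A.1,
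$$\mathrm{Risk}(U(r),\mu)\le B+M\big(A(U(r))-1\big)\le B+M\lambda WT^\beta.$$
This is (4). For $\alpha=1$ we have $w_i=\lambda=1$, $W=n$, and $r_i=T^{i/n}$, so it is also the first bound in (ii).

**Lower bounds.** Given any schedule $U$, let $x_0=1$, list the elements of $U$ in increasing order, and append copies of $T$ up to index $n$. This is a non-decreasing integer chain with $x_n=T$ and $U(x)=U$. By (6) and Lemma A.1,
$$T=\prod_i a_i^{w_i}\le A(U)^W.$$
Thus $A(U)\ge T^\beta$ for every schedule, and so for every realization of a random one. Using (1) for a fixed schedule, or taking expectations in (2) for an adaptive rule, we obtain
$$\mathrm{Risk}(U,\mu_*)\ge c\,\mathbb E A(U)\ge cT^\beta.$$

**Constants and budgets.** Let $\alpha<1$ and $D=\sum_{k=0}^{n-1}k\alpha^k$, so that $\lambda=\alpha^{-D/W}$. From $(1-\alpha)D=\alpha W-n\alpha^n\le\alpha W$ and $\log(1/\alpha)\le(1-\alpha)/\alpha$, we get
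$$\lambda\le\alpha^{-\alpha/(1-\alpha)}\le e.$$
Together with $W\le1/(1-\alpha)$, this proves (5).

The budget in (i) ensures $\alpha^n\log T\le1$. Since $\beta=1-\alpha+\beta\alpha^n$ and $\beta\le1$, it gives $T^\beta\le eT^{1-\alpha}$. The budget in (ii) gives $T^{1/n}\le e$ and $n\le\log T+2$. Substituting these estimates yields the stated bounds.

**Finite VC dimension.** The last sentence of (ii) uses the classical bound on the ERM learning curve, as does the original theorem. For a binary class of VC dimension $d\ge1$ (with the usual measurability conditions), realizable data, and 0–1 loss, every ERM satisfies $\bar L_\mu(t)\le C_0d\log(et)/t$ for all $t\ge1$, where $C_0$ is an absolute constant (Blumer et al., 1989; Devroye et al., 1996, Chapter 12). Our hypothesis involves only $t<T$, so it holds with $\alpha=1$ and $C=C_0d\log(eT)$. This completes the proof. $\square$

## B Proof of Proposition 3.3

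*Proof.* The upper bound is Lemma A.1 applied to the chain (3). For the lower bound, take any schedule $U$ and its non-decreasing chain from Appendix A. Summing the steps of the staircase gives
$$A(U)=x_1+\sum_{i=2}^n(x_i-x_{i-1})x_{i-1}^{-\alpha}=\sum_{i=1}^n a_i-\sum_{i=1}^{S}x_i^{1-\alpha}\ge\sum_{i=1}^n a_i-ST^{1-\alpha}.$$
By the weighted AM–GM inequality and (6),
$$\sum_{i=1}^n a_i=W\sum_{i=1}^n\frac{w_i}{W}\cdot\frac{a_i}{w_i}\ge W\prod_{i=1}^n\Big(\frac{a_i}{w_i}\Big)^{w_i/W}=\lambda WT^\beta.$$
(The unweighted case of this step appears in Appendix G of Sima et al. (2026).) The asymptotic statement follows because $\beta>1-\alpha$. $\square$
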